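# Exact limits of data segmentation based on an invariance principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A process of fixed dimension switches between regimes with different drifts. All that is known about the noise is that each regime stays within a given distance $r$ of a Wiener process with drift whose covariance is at most the identity. We determine the minimax limits of data segmentation in this model, including the constants. Suppose that $[0,T]$ contains at most $Q\le T/m$ changes, of size at least $d$ and effective spacing at least $m$, where $m,Q\to\infty$. Their number can be estimated consistently above, and not below, the boundary
$$dm=\max\Big\{4r+\sqrt{2m\log (T/m)}+\sqrt{2m\log Q},\ \ 8r+2\sqrt{2m\log Q}\Big\}.$$
Where the second term is the larger one, there is a range in which every change can be detected but the changes cannot be counted. If only the size of the changes and their minimal distance are restricted, the boundary solves an explicit variational problem. For signals well above the boundary, the minimax uniform localisation error is $(\sqrt{\log Q}+\sqrt{\log Q+2rd})^2/d^2$, provided this quantity diverges. One polynomial-time moving sum procedure attains all three limits up to a factor arbitrarily close to one.

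**Keywords:** data segmentation, invariance principle, regime-switching processes, moving sum statistics, exact minimax constants

**MSC2020 classification:** 62M99; 62C20, 62G20, 60F17

## 1 Introduction

Much of change point theory is carried over from the Wiener process to other kinds of noise by a strong invariance principle. Kirch and Klein (2021) take such a principle as the model itself, which covers partial sums, renewal processes and integrated diffusions at once.

Write $r$ for the approximation error on $[0,T]$ and $d$ for the size of the changes. Their moving sum (MOSUM) procedure is consistent if its bandwidth $h$ isolates the changes and satisfies
$$d^2h\gg\log(T/h)\qquad\text{and}\qquad h\gg r^2\log T.$$
The second condition makes the approximation error negligible, and their optimality statements are inherited from the Gaussian submodel. Their sharp localisation rates need additional maximal inequalities. From the invariance principle alone they obtain an error of order $r^2/d^2$.

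This leaves open what the assumption is worth: which changes can be recovered, and how precisely, if an invariance principle is all that is known? We answer this with exact constants, for any size of $r$. Throughout, the dimension is fixed, and $r$ and an upper bound for the covariances are known. The lower bounds are asymptotic, with the spacing and the permitted number of changes tending to infinity.

1. **Effective spacing.** The boundary for counting has the two branches shown in the abstract (Theorem 4.2). The first comes from overlooking a short excursion. The second comes from merging two neighbouring changes, and in it the approximation error counts twice as much. The upper bound is non-asymptotic and allows every change its own size and spacing (Theorem 4.1).

2. **Minimal distance.** If the changes are only required to be $\Delta$ apart, the critical value of $d\Delta$ solves a variational problem (Theorem 4.3). It moves from $4\sqrt{\Delta\log(T/\Delta)}$ to $16r$ as $r$ grows. The hardest alternatives replace $k$ changes by $k-1$, and no fixed $k$ suffices for all $r$.

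3. **Localisation.** Well above the boundary we find the exact minimax uniform localisation error (Theorem 4.4). It moves from $4\log Q/d^2$ to $2r/d$, and it is attained by the midpoints of simultaneous confidence intervals.

### Connection to existing work

For independent Gaussian noise, Chan and Walther (2013) treat the sharp detection boundary for one short segment. Verzelen et al. (2020) and Cho and Kirch (2019) obtain optimal rates for many changes. Jang and Walther (2024) obtain the sharp constant for detecting a growing number of changes simultaneously, and for $r=0$ our first branch is their boundary. They ask for the critical constant in localisation. The survey of Cho and Kirch (2020) notes that, in the invariance framework, optimal localisation was established only for finitely many changes and for Wiener processes.

Multiscale methods for non-Gaussian noise usually discard the scales at which the Gaussian approximation error matters. Köhne and Mies (2025) discuss the resulting loss of power and avoid it for sub-Gaussian errors. Our subject is the exact effect of that error when no such further assumption is available.

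Several ingredients are borrowed:

- Choosing the simplest fit that passes a multiscale test follows Davies and Kovac (2001) and Frick, Munk and Sieling (2014).
- The scale-dependent thresholds follow Dümbgen and Spokoiny (2001).
- Turning a robust test between two shifts into an interval estimate goes back to Huber (1968).
- The lower bounds reduce to a Gaussian sequence problem of the type studied by Butucea et al. (2018).

The main new steps are the pooling of evidence over neighbouring fitted segments, the geometric Lemmas A.3 and A.4, and the least favourable perturbations.

### Organization of the material

Section 2 describes the model and Section 3 the procedure. Section 4 states the results, and Section 5 discusses their limitations. All proofs are in Appendix A.

## 2 Multiple change point problem

### 2.1 Model

Let $T$ be an integer. Let $R^{(1)},\dots,R^{(P)}$ be $\mathbb R^p$-valued processes on $[0,T]$ with unknown drifts $\mu^{(j)}$. The dimension $p$ is fixed. Everything else, including $P$, may depend on $T$.

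**Assumption 2.1.** Possibly on another probability space, there is a centred $pP$-dimensional Wiener process $(W^{(1)},\dots,W^{(P)})$ with $\operatorname{Cov}(W_1^{(j)})\preceq I_p$ for all $j$, such that
$$\mathrm P\Big(\max_j\sup_{0\le t\le T}\|R^{(j)}_t-\mu^{(j)}t-W^{(j)}_t\|\le r\Big)\ge1-\delta .$$
The number $r\ge0$ is known. In asymptotic statements $\delta=\delta_T\to0$.

The covariances may be unknown and may differ between regimes. Any known positive definite upper bound for them can be turned into $I_p$ by a linear transformation. The approximation error may depend on the Wiener processes in any way.

Let $0=c_0<c_1<\dots<c_q<c_{q+1}=T$ be deterministic integers. We observe a process $Z$ with $Z_0=0$ whose increments on $[c_i,c_{i+1}]$ are those of one regime, with drift $\mu_i$. Put
$$d_i=\mu_i-\mu_{i-1}\ne0,\qquad \ell_i=c_{i+1}-c_i,\qquad H(u,v)=\frac{uv}{u+v},\qquad m_i=H(\ell_{i-1},\ell_i),$$
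with $H(0,0)=0$. We call $m_i$ the *effective spacing*. With $\Delta_i=\min(\ell_{i-1},\ell_i)$ we have $\Delta_i/2\le m_i\le\Delta_i$. The product $\sqrt{m_i}\|d_i\|$ is the energy of Verzelen et al. (2020).

We consider two classes of models satisfying Assumption 2.1:

- $\mathcal C(m,Q,d)$: $q\le Q$, all $m_i\ge m$ and all $\|d_i\|\ge d$.
- $\mathcal D(\Delta,d)$: all $\ell_i\ge\Delta$ and all $\|d_i\|\ge d$, where $\Delta$ is an integer.

Our bounds are equivariant under Brownian scaling, so the integers may be replaced by any equidistant grid.

### 2.2 Examples

An error of order $O_P(T^{1/2}\nu_T)$, as in Kirch and Klein (2021), permits any $r$ with $r/(T^{1/2}\nu_T)\to\infty$. For partial sums of i.i.d. real variables one can take $r=C\log T$ under exponential moments, and $r=T^{1/s}$ under moments of order $s>2$ (Komlós, Major and Tusnády, 1975, 1976; see also Berkes, Liu and Wu, 2014, who cover dependent sequences). For renewal processes see Csörgő, Horváth and Steinebach (1987), and for integrated diffusions see Heunis (2003).

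Our upper bounds apply to all of these. The lower bounds concern the whole class defined by Assumption 2.1. Further structure, such as independent increments, may allow better results.

## 3 Data segmentation procedure

### 3.1 Moving sum statistics

A *window* $(t,u,v)$ consists of integers with $u,v\ge1$ and $[t-u,t+v]\subset[0,T]$. Its effective length is $m=H(u,v)$. Define
$$M_t(u,v)=\sqrt m\Big(\frac{Z_{t+v}-Z_t}{v}-\frac{Z_t-Z_{t-u}}{u}\Big),\qquad V_t(u,v)=\|M_t(u,v)\|-\frac{2r}{\sqrt m}.$$
For $u=v$, $M$ is the usual MOSUM statistic. The statistic $V$ removes the largest contribution that the approximation error can make.

Fix $\varepsilon\in(0,1/2]$ and $\alpha\in(0,1)$, and put
$$\lambda(m)=\sqrt{2\log(eT/m)},\quad \kappa=C_0+\sqrt{2\log(1/\alpha)},\quad J=2\lceil4/\varepsilon^2\rceil+1,\quad \vartheta=(1+\varepsilon)^{-2/J}.$$
Here $C_0=C_0(p,\varepsilon)\ge12$ is the constant of Lemma A.1.

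A window contained in $[a,b]$ is *anchored* in $[a,b]$ if $\min(t-a,b-t)\le m/\varepsilon$. Let $S(a,b)$ be the maximum of $(V_t(u,v)-\varepsilon\lambda(m))_+$ over these windows, and $0$ if there are none. There are few anchored windows at each scale, which is why the small correction $\varepsilon\lambda(m)$ suffices.

### 3.2 Estimator for the number of change points

An integer partition $0=\tau_0<\dots<\tau_{K+1}=T$ is *admissible* if
$$V_t(u,v)\le(1+\varepsilon)\lambda(m)+\kappa\quad\text{for every window contained in some }[\tau_j,\tau_{j+1}],\tag{3.1}$$
and
$$\Big(\sum_{k=0}^j\vartheta^{j-k}S(\tau_k,\tau_{k+1})^2\Big)^{1/2}\le(1+\varepsilon)\sqrt{2\log(j+1)}+\kappa,\qquad j=0,\dots,K.\tag{3.2}$$
The partition into unit intervals is admissible. Let $\hat q$ be the smallest admissible $K$, and let $\hat\tau$ be the lexicographically first admissible partition of that size.

Condition (3.1) finds a change that has been missed altogether. Condition (3.2) finds a missing change whose effect has been spread over several fitted segments.

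To compute $\hat q$, it suffices to store, for each $j$ and each value of $\tau_{j+1}$, the smallest sum in (3.2) that can be reached without violating a constraint. Including the direct evaluation of all windows, this takes $O(T^5)$ operations.

### 3.3 Change point estimators

For $d,z>0$ let
$$w(d,z)=\frac{\big(z+\sqrt{z^2+4rd}\big)^2}{2d^2},\qquad\text{so that } n=2w(d,z)\text{ solves }\ \frac{2r}{n}+\frac z{\sqrt n}=\frac d2.\tag{3.3}$$

Remove $\lfloor(\hat\tau_{i+1}-\hat\tau_i)/3\rfloor$ from each end of $[\hat\tau_i,\hat\tau_{i+1}]$ and call the remainder $[a_i,b_i]$. Put $\hat\mu_i=(Z_{b_i}-Z_{a_i})/(b_i-a_i)$. For $i=1,\dots,\hat q$ let $\hat d_i=\hat\mu_i-\hat\mu_{i-1}$ and
$$F_i(t)=\frac{\hat d_i'}{\|\hat d_i\|}\Big(Z_t-t\,\frac{\hat\mu_{i-1}+\hat\mu_i}2\Big),\qquad n_i=\Big\lceil2(1+\varepsilon)\,w\big(\|\hat d_i\|,\sqrt{2\log(\hat q+1)}+\kappa\big)\Big\rceil .$$

Let $\tilde t_i$ minimise $F_i$ over the integers in $[a_{i-1},b_i]$. Let $t_i$ be the largest integer $t\in[\tilde t_i-n_i,\tilde t_i-1]$ with $F_i(t+n_i)\le F_i(t)$. We report the interval $\hat I_i=[t_i+1,t_i+n_i]$ and its midpoint $\hat c_i$. If a step is undefined, we set $\hat I_i=\{\hat\tau_i\}$.

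Thus $\hat c_i$ is the centre of a nearly horizontal chord across the valley of $F_i$.

## 4 Exact limits of the segmentation problem

Define
$$\Psi(m,q)=\max\Big\{\frac{4r}{\sqrt m}+\lambda(m)+\sqrt{2\log q},\ \ \frac{8r}{\sqrt m}+2\sqrt{2\log q}\Big\}.$$

**Theorem 4.1.** Let Assumption 2.1 hold.

(a) With probability at least $1-\alpha-\delta$, we have $\hat q\le q$.

(b) Suppose that
$$\sqrt{m_i}\,\|d_i\|\ge(1+30\varepsilon)\Psi(m_i,q)+8\kappa,\qquad i=1,\dots,q.\tag{4.1}$$
Then, with probability at least $1-\alpha-\delta$, we have $\hat q=q$ and $c_{i-1}\le\hat\tau_i<c_{i+1}$ for $i=1,\dots,q$.

We say that *counting is impossible* over a sequence of classes if every sequence of estimators $\tilde q$ satisfies $\inf\mathrm P(\tilde q=q)\to0$. The infimum is over the class, and limits refer to $T\to\infty$.

**Theorem 4.2.** Let $m\to\infty$, $Q\to\infty$ and $Q\le T/m$. Let $r=r_T\ge0$ be arbitrary.

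(a) Suppose that $\liminf\sqrt m\,d/\Psi(m,Q)>1$. If $\varepsilon$ is small enough and $\alpha\to0$ with $\log(1/\alpha)=o(\log(T/m))$, then $\mathrm P(\hat q=q)\to1$ uniformly over $\mathcal C(m,Q,d)$.

(b) If $\limsup\sqrt m\,d/\Psi(m,Q)<1$, counting is impossible over $\mathcal C(m,Q,d)$.

**Remark 4.1.** For $Q=(T/m)^\beta$ and $r=\rho\sqrt{m\log(T/m)}$, the boundary is
$$\frac{\sqrt m\,d}{\sqrt{\log(T/m)}}=\max\big\{4\rho+\sqrt2(1+\sqrt\beta),\ 8\rho+2\sqrt{2\beta}\big\}.$$
The second branch takes over at $\rho=(1-\sqrt\beta)/\sqrt8$.

Above the first branch, with probability tending to one, every window $(c_i,\ell_{i-1},\ell_i)$ exceeds the threshold in (3.1), and no window without a change does. This follows from (A.2), (A.3) and Lemma A.1 when $\varepsilon$ is small. Hence, where the second branch is the larger one, there is a range in which all changes are detected but counting is impossible. For $r=0$ this range is empty.

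We turn to the class $\mathcal D(\Delta,d)$. For $x,y\ge0$ and $A>0$ put
$$D(x,y)^2=\inf_{k\ge1}\ \inf_{0=\theta_0<\dots<\theta_k=1}\ \sum_{i=1}^k\Big(x\sqrt{H_i}-\frac y{\sqrt{H_i}}\Big)_+^2,\qquad H_i=H(1-\theta_{i-1},\theta_i),\tag{4.2}$$
and $\Gamma(y,A)=\sup\{x\ge0:D(x,y)<A\}$.

**Theorem 4.3.** Let $\Delta\to\infty$ and $T/\Delta\to\infty$. Let $r=r_T\ge0$ be arbitrary, and put $\Gamma_T=\Gamma\big(4r/\sqrt\Delta,\sqrt{8\log(T/\Delta)}\big)$.

(a) Suppose that $\liminf\sqrt\Delta\,d/\Gamma_T>1$. If $\varepsilon$ is small enough and $\alpha\to0$ with $\log(1/\alpha)=o(\log(T/\Delta))$, then $\mathrm P(\hat q=q)\to1$ uniformly over $\mathcal D(\Delta,d)$.

(b) If $\limsup\sqrt\Delta\,d/\Gamma_T<1$, counting is impossible over $\mathcal D(\Delta,d)$.

(c) For all $y\ge0$ and $A>0$,
$$\max\{2y+\sqrt2A,\ 4y\}\le\Gamma(y,A)\le4y+\sqrt2A .$$
A sum with $k$ terms in (4.2) can be smaller than $A^2$ only if $x<4y\cos^2\frac{\pi}{2k+2}+2A$.

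**Remark 4.2.** By (c), the Gaussian boundary $d^2\Delta=16\log(T/\Delta)$ remains valid if and only if
$$r^2=o\big(\Delta\log(T/\Delta)\big).$$
The bandwidth condition of Kirch and Klein (2021) requires $r^2=o(\Delta/\log T)$. When $r^2\gg\Delta\log(T/\Delta)$, the boundary is $d\Delta=16r$. Part (c) also shows that the number of terms needed in (4.2) to reach $\Gamma(y,A)$ is unbounded as $y/A\to\infty$.

**Theorem 4.4.**

(a) There is a constant $K_0=K_0(\varepsilon)$ with the following property. Let Assumption 2.1 hold, and let $\sqrt{m_i}\|d_i\|\ge K_0(\Psi(m_i,q)+\kappa)$ for all $i$. Then, with probability at least $1-\alpha-\delta$, we have $\hat q=q$, and every $\hat I_i$ contains $c_i$ and has half-length at most
$$(1+2\varepsilon)\,w\big(\|d_i\|,\sqrt{2\log(q+1)}+\kappa\big).$$

(b) Let $m,Q\to\infty$, $Q\le T/m$ and $\sqrt m\,d/\Psi(m,Q)\to\infty$. Suppose that
$$w_T=\frac{\big(\sqrt{\log Q}+\sqrt{\log Q+2rd}\big)^2}{d^2}\to\infty,$$
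and fix $\eta\in(0,1)$. If $\varepsilon<\eta/2$ and $\alpha\to0$ with $\log(1/\alpha)=o(\log Q)$, then
$$\inf_{\mathcal C(m,Q,d)}\mathrm P\big(\hat q=q,\ \max_i|\hat c_i-c_i|\le(1+\eta)w_T\big)\to1 .$$
With $1-\eta$ in place of $1+\eta$, this infimum tends to zero for every estimator.

**Remark 4.3 (The least favourable noise).** The proofs show that the lower bounds need no adversary who reacts to the signal. They hold when the whole path on $[0,T]$ is observed and the noise has the increments of $W+E$. Here $W$ is a standard Wiener process, and $E$ is centred, independent of $W$ and bounded by $r$. The law of $E$ is known. It depends on $T$ and on the class, but not on the signal.

In Theorem 4.2(b), $E$ can be taken stationary if $r^2=O(m\log Q)$. The same holds in Theorem 4.3(b) if $r^2=O(\Delta\log(T/\Delta))$.

## 5 Discussion and Outlook

The approximation error does more than shift the Gaussian boundary. It changes which signals are hardest, because it can be spent again on every fitted segment, whereas Gaussian evidence adds up over segments. This produces the second branch of $\Psi$ and the long staircases behind $\Gamma$.

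The results have several limitations. The procedure needs $r$ and a bound for the covariances. It is designed to attain the limits, and we have not tuned its constants or running time for applications. The least favourable noise depends on $T$, as the model permits, so a single process observed over a growing horizon may be easier to segment. We have not determined the localisation constant close to the counting boundary, nor the boundary when the minimal distance and the number of changes are restricted together.

## References

Berkes, I., Liu, W. and Wu, W. B. (2014). Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.* 42, 794–817.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46, 1837–1875.

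Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statist. Sinica* 23, 409–428.

Cho, H. and Kirch, C. (2019). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. arXiv:1910.12486.

Cho, H. and Kirch, C. (2020). Data segmentation algorithms: Univariate mean change and beyond. arXiv:2012.12814.

Csörgő, M., Horváth, L. and Steinebach, J. (1987). Invariance principles for renewal processes. *Ann. Probab.* 15, 1441–1460.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29, 1–65.

Dümbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. R. Stat. Soc. B* 76, 495–580.

Heunis, A. (2003). Strong invariance principle for singular diffusions. *Stochastic Process. Appl.* 104, 57–80.

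Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* 10, 269–278.

Jang, J. and Walther, G. (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv:2410.14866.

Kirch, C. and Klein, P. (2021). Moving sum data segmentation for stochastics processes based on invariance. arXiv:2101.04651.

Köhne, J. and Mies, F. (2025). At the edge of Donsker's theorem: Asymptotics of multiscale scan statistics. arXiv:2506.05112.

Komlós, J., Major, P. and Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF. I, II. *Z. Wahrsch. Verw. Gebiete* 32, 111–131; 34, 33–58.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2020). Optimal change-point detection and localization. arXiv:2010.11470.

## A Appendix: Proofs

### A.1 Bounds for the noise

Build $G$ from the $W^{(j)}$ in the same way as $Z$ is built from the $R^{(j)}$. Then $G$ is a centred Gaussian process with independent increments and $\operatorname{Cov}(G_b-G_a)\preceq(b-a)I_p$. Let $\Lambda$ be the statistic $M$ computed from $G$. It satisfies $\operatorname{Cov}\Lambda\preceq I_p$.

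On the event in Assumption 2.1,
$$\|Z_b-Z_a-(b-a)\mu_i-(G_b-G_a)\|\le2r\qquad\text{for }[a,b]\subset[c_i,c_{i+1}].\tag{A.1}$$
Since $\sqrt m\,(1/u+1/v)=1/\sqrt m$, it follows that
$$V\le\|\Lambda\|\qquad\text{for windows inside a true segment,}\tag{A.2}$$
$$\sqrt m\,\|d_i\|-\frac{4r}{\sqrt m}\le V+\|\Lambda\|\qquad\text{for windows }(c_i,u,v)\text{ with }u\le\ell_{i-1},\ v\le\ell_i.\tag{A.3}$$

Put $z=\sqrt{2\log(q+1)}+\kappa$. For $q\ge1$ we have $z\le\sqrt{2\log q}+1.1\kappa$, because $\kappa\ge12$.

**Lemma A.1.** There is $C_0(p,\varepsilon)\ge12$ such that the following statements hold together with probability at least $1-\alpha$.

(i) $\|\Lambda\|\le(1+\varepsilon)\lambda(m)+\kappa$ for all windows.

(ii) The true partition satisfies (3.2) with $\|\Lambda\|$ in place of $V$.

(iii) For all non-overlapping windows centred at $J$ or fewer consecutive change points, $\sum(\|\Lambda\|-\varepsilon\lambda(m))_+^2\le z^2$.

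(iv) Let $1\le i\le q$ and $n\in\{m_i/5,\ (2+\varepsilon)w(\|d_i\|,z)\}$. Then $\|G_b-G_a\|\le z(b-a)/\sqrt n$ for all integer intervals $[a,b]\subset[0,T]$ with $b-a\ge n$ and $\operatorname{dist}(c_i,[a,b])\le5(b-a)$.

*Proof.* Constants $C$ depend only on $p$ and $\varepsilon$. A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies
$$\mathrm P(F>\mathrm EF+x)\le e^{-x^2/2},\qquad x\ge0\tag{A.4}$$
(Boucheron, Lugosi and Massart, 2013, Theorem 5.6).

This applies to any finite maximum of expressions $(\sum_k\beta_k(\|X_k\|-x_k)_+^2)^{1/2}$, where $0\le\beta_k\le1$ and, within each expression, the $X_k$ are independent linear functionals of $G$ with covariance at most $I_p$. Statistics of non-overlapping windows are independent.

Divide the windows into cells as follows. Fix $j,k\ge0$ with $u\in(2^{-j-1}T,2^{-j}T]$ and $v\in(2^{-k-1}T,2^{-k}T]$. Put $l=\max(j,k)$, and fix one of $2^l$ intervals of length $2^{-l}T$ containing $t$. There are $(2l+1)2^l$ cells of level $l$. On each of them $m\le2^{-l}T$, so $\lambda(m)^2\ge2l\log2$.

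We have
$$\|\Lambda\|\le\|G_t-G_{t-u}\|/\sqrt u+\|G_{t+v}-G_t\|/\sqrt v .$$
Within a cell, the two increments range over fixed intervals of length at most $4u$ and $4v$. By Doob's inequality, the maximum of $\|\Lambda\|$ over a cell therefore has mean at most $16\sqrt p$. Now (A.4) gives
$$\mathrm P\Big(\max\big(\|\Lambda\|-(1+\varepsilon)\lambda(m)\big)>16\sqrt p+x\Big)\le\sum_l(2l+1)2^{l-(1+\varepsilon)^2l}e^{-x^2/2}\le Ce^{-x^2/2}.$$
This deals with (i).

For a fixed time $s$, let $\zeta(s)$ be the maximum of $(\|\Lambda\|-\varepsilon\lambda(m))_+$ over windows with $|t-s|\le m/\varepsilon$. These windows meet at most $C(2l+1)$ cells of level $l$. Since $\sum_l(2l+1)2^{-\varepsilon^2l}<\infty$, the same argument gives $\mathrm E\zeta(s)^2\le C$.

In (ii), the $k$-th score is at most $\max(\zeta(c_k),\zeta(c_{k+1}))$. The left side of (3.2) therefore has mean at most $C$. Apply (A.4) for each $j$ and use $\sum_j(j+1)^{-(1+\varepsilon)^2}<\infty$.

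In (iii), fix the first of the change points. The maximum of the square root of the sum has mean at most $(J\sup_s\mathrm E\zeta(s)^2)^{1/2}\le C$. Apply (A.4) and a union bound over the $q$ choices.

In (iv), intervals with $2^kn\le b-a<2^{k+1}n$ lie within distance $12\cdot2^kn$ of $c_i$. By Doob's inequality, the maximum of $\sqrt n\|G_b-G_a\|/(b-a)$ has mean at most $C\sum_k2^{-k/2}$, whatever $n$ is. Apply (A.4) and a union bound over the $2q$ choices.

Altogether, for $\kappa=C+x$ the failure probability is at most $Ce^{-x^2/2}$. This proves the lemma. ∎

We call the intersection of this event with the event in Assumption 2.1 the *good event*. Its probability is at least $1-\alpha-\delta$.

### A.2 Proof of Theorem 4.1

On the good event the true partition is admissible, by (A.2) and Lemma A.1(i), (ii). This proves (a).

For (b) we describe how a partition can have too few points. A *chain* of a partition $\tau$ consists of indices $0\le i_0<i_1\le q$ and points
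$$s_{i_0}=c_{i_0},\qquad s_i\in(c_i,c_{i+1})\ \text{ for }i_0<i<i_1,\qquad s_{i_1}=c_{i_1+1},$$
such that the inner points $s_i$ are exactly the points of $\tau$ in $(s_{i_0},s_{i_1})$. Its *links* are the windows $(c_i,u_i,v_i)$ for $i_0<i\le i_1$, where $u_i=c_i-s_{i-1}$ and $v_i=s_i-c_i$. Write $m_i'=H(u_i,v_i)$. The links do not overlap, and they lie in consecutive segments of $\tau$.

**Lemma A.2.**

(a) If $[c_j,c_{k+1})$ contains fewer than $k-j$ of the points $\tau_1,\dots,\tau_K$, then $\tau$ has a chain.

(b) On the good event, every chain of $\hat\tau$ has at least one of the following two properties.

- Some link satisfies $m_i'\ge\max\{(1-\varepsilon)m_i,\Delta_i/2\}$ and
$$\sqrt{m_i'}\|d_i\|-\frac{4r}{\sqrt{m_i'}}\le(1+2\varepsilon)\lambda(m_i')+z+\kappa.\tag{A.5}$$
- Every set $I$ of at most $J$ consecutive links satisfies
$$\Big(\sum_{i\in I}\Big(\sqrt{m_i'}\|d_i\|-\frac{4r}{\sqrt{m_i'}}-2\varepsilon\lambda(m_i')\Big)_+^2\Big)^{1/2}\le2(1+\varepsilon)^2z.\tag{A.6}$$

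*Proof.* (a) Let $N_i$ be the number of points in $[c_i,c_{i+1})$. Then $\sum_{i=j}^k(N_i-1)\le-2$. If any two successive zeros of $(N_i)$ had an entry of at least 2 between them, this sum would be at least $-1$. So there are two zeros with only ones, or nothing, between them. Let $i_1$ be the second of these zeros. Let $i_0<i_1$ be the largest index for which the open interval $(c_{i_0},c_{i_0+1})$ contains no point. This gives a chain.

(b) Every link satisfies (A.5), by (A.3), (3.1) and Lemma A.1(iii). If there is only one link, then $m_i'=m_i$ and the first property holds.

Suppose there are at least two links. An inner link fills its segment of $\hat\tau$. It is anchored there because $\min(u_i,v_i)\le2m_i'$.

The first link ends at a point of $\hat\tau$ and has $u_i=\ell_{i-1}$. If it is not anchored, then $m_i'/v_i<\varepsilon$, so $m_i'/u_i=1-m_i'/v_i>1-\varepsilon$. Hence $m_i'>(1-\varepsilon)\Delta_i$, and the first property holds. The last link is treated in the same way.

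It remains to consider the case that all links are anchored. By (A.3), the $i$-th positive part in (A.6) is then at most the score $S$ of the segment containing the link, plus $(\|\Lambda\|-\varepsilon\lambda(m_i'))_+$. By (3.2) and $\hat q\le q$, the scores have Euclidean norm at most $\vartheta^{-J/2}(1+\varepsilon)z=(1+\varepsilon)^2z$. By Lemma A.1(iii), the remaining terms have norm at most $z$. ∎

The next lemma explains the form of $\Psi$. Passing from the true spacings to a chain doubles the approximation term but leaves the Gaussian term unchanged.

Set $\gamma_{i_0+1}=1$ and $\gamma_{i+1}=\gamma_iu_{i+1}/v_i$ along the chain, and $\gamma_i=0$ for all other $i$. Since $v_i+u_{i+1}=\ell_i$, $u_{i_0+1}=\ell_{i_0}$ and $v_{i_1}=\ell_{i_1}$, every link satisfies
$$\frac{\gamma_i}{u_i}=\frac{\gamma_{i-1}+\gamma_i}{\ell_{i-1}},\qquad\frac{\gamma_i}{v_i}=\frac{\gamma_i+\gamma_{i+1}}{\ell_i}.\tag{A.7}$$

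**Lemma A.3.** Let $I$ be a set of consecutive links, and let $I^+$ consist of $I$ and its neighbouring links. Put $\varphi(x)=\lambda(x)/\sqrt x$. Then
$$\sum_I\frac{\gamma_i}{m_i'}\le2\sum_{I^+}\frac{\gamma_i}{m_i},\qquad\Big(\sum_I\frac{\gamma_i^2}{m_i'}\Big)^{1/2}\le\sum_{I^+}\frac{\gamma_i}{\sqrt{m_i}},\qquad\sum_I\gamma_i\varphi(m_i')\le8\sum_{I^+}\gamma_i\varphi(m_i).$$
The lengths need not be integers.

*Proof.* By (A.7),
$$\frac{\gamma_i}{m_i'}=\frac{\gamma_i}{m_i}+\frac{\gamma_{i-1}}{\ell_{i-1}}+\frac{\gamma_{i+1}}{\ell_i}.\tag{A.8}$$
When this is summed over $I$, the last two terms give $\gamma_k$ a coefficient of at most $1/\ell_k+1/\ell_{k-1}=1/m_k$. This is the first inequality.

For the second, multiply (A.8) by $\gamma_i$, sum over $I$, and use $1/\ell_i\le(m_im_{i+1})^{-1/2}$. The resulting terms all occur in the expansion of $(\sum_{I^+}\gamma_i/\sqrt{m_i})^2$.

For the third, note that on $(0,T]$ the function $\varphi$ decreases, $x\varphi(x)$ increases, and $\varphi(x/2)\le2\varphi(x)$. Thus $\varphi(m_i')\le2\varphi(u_i)+2\varphi(v_i)$. By (A.7),
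$$\gamma_i\varphi(u_i)\le(\gamma_{i-1}+\gamma_i)\varphi(\ell_{i-1}),\qquad\gamma_i\varphi(v_i)\le(\gamma_i+\gamma_{i+1})\varphi(\ell_i).$$
In the sum of the right sides each $\gamma_k$ occurs at most four times, with a factor of at most $\varphi(m_k)$. ∎

*Proof of Theorem 4.1(b).* We show that on the good event $\hat\tau$ has no chain.

Suppose that a chain has the first property in Lemma A.2(b). Then $\lambda(m_i')\le(1-\varepsilon)^{-1/2}\lambda(m_i)$, and (A.5) gives
$$\sqrt{m_i}\|d_i\|\le\frac{1+2\varepsilon}{1-\varepsilon}\Psi(m_i,q)+3\kappa .$$
This contradicts (4.1).

Suppose that it has the second property. Put $\pi_i=\gamma_i\|d_i\|$ for links, and $\pi_i=0$ otherwise. We first find a set $I$ of at most $J$ consecutive links with
$$\sum_{I^+}\pi_i\le(1+\varepsilon)\sum_I\pi_i.\tag{A.9}$$
Let $\pi_j$ be maximal and $n=\lceil4/\varepsilon^2\rceil$. Let $b\ge j$ be the first index with $\pi_{b+1}\le\frac\varepsilon2\sum_{i=j}^b\pi_i$. Clearly $b\le i_1$.

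Also $b\le j+n$. Indeed, if $j,\dots,j+n-1$ all fail, then $\pi_{j+1},\dots,\pi_{j+n}$ exceed $\varepsilon\pi_j/2$. So $\sum_{i=j}^{j+n}\pi_i\ge2\pi_j/\varepsilon$, and $j+n$ succeeds. Choosing the left end of $I$ in the same way gives (A.9).

Now apply the Cauchy–Schwarz inequality to (A.6) with the weights $\gamma_i/\sqrt{m_i'}$, and then use Lemma A.3:
$$\begin{aligned}\sum_I\pi_i&\le4r\sum_I\frac{\gamma_i}{m_i'}+2(1+\varepsilon)^2z\Big(\sum_I\frac{\gamma_i^2}{m_i'}\Big)^{1/2}+2\varepsilon\sum_I\gamma_i\varphi(m_i')\\&\le\sum_{I^+}\frac{\gamma_i}{\sqrt{m_i}}\Big[\frac{8r}{\sqrt{m_i}}+2(1+\varepsilon)^2z+16\varepsilon\lambda(m_i)\Big].\end{aligned}$$
The bracket is at most $(1+18.5\varepsilon)\Psi(m_i,q)+5\kappa$. By (4.1), this is strictly smaller than $\sqrt{m_i}\|d_i\|/(1+\varepsilon)$. This contradicts (A.9).

So there is no chain. By Lemma A.2(a), every interval $[c_j,c_{k+1})$ contains at least $k-j$ points of $\hat\tau$. The choice $(j,k)=(0,q)$ gives $\hat q=q$. The choices $(0,i)$ and $(i-1,q)$ give $c_{i-1}\le\hat\tau_i<c_{i+1}$. ∎

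Theorem 4.2(a) follows, because $\Psi$ decreases in $m$ and increases in $q$, and $\kappa=o(\Psi(m,Q))$.

### A.3 Proof of Theorem 4.3(c) and (a)

*Proof of (c).* The choice $k=1$ has $H_1=1/2$ and gives $\Gamma\ge2y+\sqrt2A$. The choice $\theta_i=i/k$ has $H_i\le(1+1/k)/4$. Hence $D(x,y)=0$ for $x<4y$, and $\Gamma\ge4y$.

Next, regard $\theta$ as a chain with all $\ell_i=1$, $m_i=1/2$ and $m_i'=H_i$. Let $\Sigma$ be the corresponding sum in (4.2). The Cauchy–Schwarz inequality and Lemma A.3 give
$$x\sum\gamma_i\le y\sum\frac{\gamma_i}{H_i}+\Sigma^{1/2}\Big(\sum\frac{\gamma_i^2}{H_i}\Big)^{1/2}\le\big(4y+\sqrt{2\Sigma}\big)\sum\gamma_i .$$
This proves the upper bound.

Finally, (A.8) reads $1/H_i=(\gamma_{i-1}+2\gamma_i+\gamma_{i+1})/\gamma_i$. The smallest of these ratios is at most the Rayleigh quotient of $\gamma$ for the $k\times k$ tridiagonal matrix with entries $1,2,1$. The largest eigenvalue of this matrix is $4\cos^2\frac\pi{2k+2}$. If $\Sigma<A^2$, then $x<y/H_i+A/\sqrt{H_i}$ for every $i$, and the last claim follows. ∎

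For (a) we must show that the evidence against a long chain can already be found on boundedly many links. Write $\Gamma=\Gamma(y,A)$ and
$$\psi_\eta(H)=\big((1+\eta)\Gamma\sqrt H-y/\sqrt H\big)_+,\qquad\psi_\eta(0)=0 .$$
This function increases in $H$, and $\psi_\eta\ge(1+\eta)\psi_0$.

**Lemma A.4.** For $\eta\in(0,1)$ there are $J_0$ and $H_0>0$, depending only on $\eta$, with the following property. Let $\theta_0=0,\theta_1,\dots,\theta_k=1$ be any sequence in $[0,1]$, and let $H_i=H(1-\theta_{i-1},\theta_i)$. Then some set $I$ of at most $J_0$ consecutive indices satisfies
$$\sum_{i\in I:\,H_i\ge H_0}\psi_\eta(H_i)^2\ge(1+\eta)A^2 .$$

*Proof.* Call $\psi_0(H_i)^2$ the cost of step $i$. An increasing sequence from 0 to 1 has total cost at least $A^2$, by the definition of $\Gamma$ and continuity in $x$. The same holds for an arbitrary sequence. Indeed, passing to its successive record values deletes some steps and does not increase $H_i$ for the others.

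By part (c), $\Gamma\ge\max(4y,\sqrt2A)$ and
$$\psi_0(H)^2\le2A^2H\qquad\text{for }H\le1/4.\tag{A.10}$$
Put $\beta=\eta/20$. The set $X=\{t\in[\beta,1-\beta]:\Gamma t(1-t)\ge y\}$ contains $1/2$, so it is an interval $[t_0,1-t_0]$.

Every $t<t_0$ can be reached from 0 at cost at most $2A^2\beta$. If $t<\beta$, use one step and (A.10). Otherwise $\Gamma t(1-t)<y$, and sufficiently small steps cost nothing because $H(1-s,s)=s(1-s)$. By symmetry, 1 can be reached from every $t>1-t_0$ at cost at most $2A^2\beta$.

Let $b$ be the first index with $\theta_b>1-t_0$. Let $a-1$ be the last index before $b$ with $\theta_{a-1}<t_0$. Then $\theta_a,\dots,\theta_{b-1}\in X$. Completing $\theta_{a-1},\dots,\theta_b$ to a sequence from 0 to 1 shows that steps $a,\dots,b$ cost at least $(1-4\beta)A^2$. Put $H_0=\beta/J_0$, with $J_0\ge3$ chosen below.

*Case $b-a+1\le J_0$.* Take $I=\{a,\dots,b\}$. By (A.10), the steps with $H_i<H_0$ cost at most $2A^2\beta$ in total. The required sum is therefore at least $(1+\eta)^2(1-6\beta)A^2\ge(1+\eta)A^2$.

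*Case $b-a+1>J_0$.* Take $I=\{a+1,\dots,a+J_0-1\}$. Call $i\in I$ *heavy* if $\theta_i\ge\theta_{i-1}/(1+\eta/2)$. For a heavy index,
$$H_i\ge\frac{\theta_{i-1}(1-\theta_{i-1})}{1+\eta/2}\ge\max\Big\{\frac{y}{(1+\eta/2)\Gamma},\ \frac\beta3\Big\},$$
and hence
$$\psi_\eta(H_i)^2\ge\frac{\eta^2\Gamma^2H_i}4\ge\frac{\eta^2\beta A^2}6 .$$
Since $\theta_i$ stays in $[\beta,1]$, a run of indices that are not heavy has length at most $\log(1/\beta)/\log(1+\eta/2)$. If $J_0$ is large enough, $I$ contains at least $12/(\eta^2\beta)$ heavy indices. The required sum is then at least $2A^2$. ∎

*Proof of (a).* Let $y=4r/\sqrt\Delta$ and $A=\sqrt{8\log(T/\Delta)}$. For some $\eta\in(0,1)$ we eventually have $\sqrt\Delta\,d\ge(1+\eta)\Gamma$. Since $q+1\le T/\Delta$, we have $z\le(\frac12+o(1))A$. Also $\lambda(m')\le(\frac12+o(1))A$ for $m'\ge H_0\Delta$. Both bounds are uniform over the class.

As before, it suffices to exclude a chain on the good event. The first property in Lemma A.2(b) would give
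$$(1+\eta)A\le\psi_\eta(1/2)\le(1+\varepsilon+o(1))A,$$
which is false for $\varepsilon<\eta$.

For the second property, put $\theta_i=(s_i-c_i)/\ell_i$. This sequence runs from 0 to 1, and $m_i'\ge\Delta H_i$. If $J\ge J_0$, then Lemma A.4, (A.6) and the triangle inequality give
$$\sqrt{1+\eta}\,A\le\big((1+\varepsilon)^2+\varepsilon\sqrt{J_0}+o(1)\big)A .$$
This is false for small $\varepsilon$. ∎

### A.4 Proof of the upper bounds in Theorem 4.4

We work on the good event and take $K_0$ large. In this subsection $C$ denotes absolute constants.

*Step 1: the drifts.* Let $h=\lceil m_i/5\rceil\le\Delta_i$. If $(c_i-h,c_i+h)$ contained no point of $\hat\tau$, we could apply (A.3), (3.1) and Lemma A.1(i) to the window $(c_i,h,h)$. This would give $\sqrt{m_i}\|d_i\|\le C(\Psi(m_i,q)+\kappa)$, which is excluded. Together with $\hat q\le q$, this shows that $\hat q=q$ and $|\hat\tau_i-c_i|<m_i/5$.

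It follows that $[a_i,b_i]\subset[c_i,c_{i+1}]$ and $b_i-a_i\ge\max(1,\ell_i/5)$. By (A.1) and Lemma A.1(iv), for $j\in\{i-1,i\}$,
$$\|\hat\mu_j-\mu_j\|\le\frac{10r}{m_i}+z\sqrt{\frac5{m_i}}\le\beta\|d_i\|,\qquad\beta=C/K_0 .$$

*Step 2: the chord length.* Write $w=w(\|d_i\|,z)$. The function $d\mapsto d\,w(d,z)$ is non-increasing, and $d\mapsto d^2w(d,z)$ is non-decreasing. For small $\beta$ we therefore have
$$n_i\ge n^0:=(2+\varepsilon)w,\qquad n_i-1\le2(1+2\varepsilon)w .$$
Moreover, $w\le2z^2/\|d_i\|^2+4r/\|d_i\|\le Cm_i/K_0$. Hence $2n_i-1\le\max(1,m_i/5)$, and all points within distance $2n_i-1$ of $c_i$ belong to $[a_{i-1},b_i]$.

*Step 3: the signs.* Let $[a,b]\subset[c_i,c_{i+1}]$ be an integer interval with $b-a\ge n_i$ and $a-c_i\le b-a$. By (A.1), Lemma A.1(iv) and (3.3),
$$\frac{F_i(b)-F_i(a)}{b-a}\ge\Big(\frac12-2\beta\Big)\|d_i\|-\frac{2r}{n^0}-\frac z{\sqrt{n^0}}\ge\Big(\frac12-2\beta-\frac1{2\sqrt{1+\varepsilon/2}}\Big)\|d_i\|>0 .$$
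In the same way, $F_i$ has negative increments over the corresponding intervals to the left of $c_i$. Taking intervals with endpoint $c_i$ shows that $|\tilde t_i-c_i|<n_i$.

Put $Y_t=F_i(t+n_i)-F_i(t)$. By Step 2 and the minimality of $\tilde t_i$, we have $Y_{\tilde t_i-n_i}\le0\le Y_{\tilde t_i}$. So $t_i$ exists and $Y_{t_i}\le0\le Y_{t_i+1}$.

The two intervals behind these increments contain $\tilde t_i$, so the sign statements apply to them. They give $t_i<c_i$ and $t_i+1+n_i>c_i$. Hence $c_i\in\hat I_i$, and the half-length is $(n_i-1)/2\le(1+2\varepsilon)w$. This proves (a).

The first claim in (b) follows, because $w_T=w(d,\sqrt{2\log Q})$, $z\le(1+o(1))\sqrt{2\log Q}$, and $w(d,cz)\le c^2w(d,z)$ for $c\ge1$. ∎

### A.5 Proofs of the lower bounds

#### Reduction to a sequence problem

A *pattern* of integer length $L$ consists of two step functions $f^0,f^1$ with integer jump points and a continuous piecewise linear function $e$ with $|e|\le r$. All three vanish outside $[0,L]$. Its *residual* is
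$$g=f^1-f^0+2e'.$$

Let $3NL\le T$, and let $o_0,\dots,o_{N-1}\in[0,L)$ be integers. For $\omega\in\{0,1\}^N$ put
$$f_\omega(t)=\sum_{j=0}^{N-1}f^{\omega_j}(t-3jL-o_j),\qquad E_t=\sum_{k\in\mathbb Z}\chi_k\,e(t-kL-U).$$
The $\chi_k$ are independent symmetric signs, and $U\in[0,L)$.

Let the first coordinate of $Z$ be $\int_0^tf_\omega+E_t-E_0+W_t$, where $W$ is an independent standard Wiener process. Let the other coordinates be further independent standard Wiener processes. Every level of $f_\omega$ defines a regime, and Assumption 2.1 holds with $\delta=0$.

**Lemma A.5.** Let the $\omega_j$ be independent Bernoulli variables with parameter $\varpi\le1/2$, independent of the noise. Suppose that $N\varpi\to\infty$ and
$$\limsup\frac{\|g\|_2}{\sqrt{2\log N}+\sqrt{2\log(N\varpi)}}<1 .$$

(a) If $U=0$ and all $o_j=0$, then every estimator of $\sum_j\omega_j$ is correct with probability tending to zero.

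(b) Suppose in addition that $L\to\infty$, that $e'$ has boundedly many jumps, and that $L\|e'\|_\infty^2=O(\log N)$. Then the same conclusion holds for suitable $o_j$ when $U$ is uniform on $[0,L)$ and independent of everything else. In that case $E$ is stationary.

*Proof.* (a) Call copy $j$ *matched* if $\chi_{3j}=2\omega_j-1$. This event has probability $1/2$ and is independent of $\omega_j$. Tell the statistician which copies are matched. Also reveal all $\omega_j$ and all signs, except the pairs $(\omega_j,\chi_{3j})$ of the matched copies.

After subtracting the known part of the mean, what remains is $W$ plus, for each matched copy, $\omega_j$ times the integral of a translate of $g$. These translates have disjoint supports. By the Cameron–Martin formula, the independent variables $X_j\sim N(\omega_j\|g\|_2,1)$ are sufficient. Under the posterior, the $\omega_j$ are therefore independent Bernoulli variables. Call their parameters $\hat\omega_j$.

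Put $a=\sqrt{2\log N}$ and $b=\sqrt{2\log(N\varpi)}$. Eventually $\|g\|_2\le c(a+b)$ for some $c\in(0,1)$. On a matched copy, the Bayes test rejects $\omega_j=0$ when $X_j$ exceeds some $x\in[-\infty,\infty]$. Either $x\le ca$ or $\|g\|_2-x\le cb$. With $\bar\Phi$ the standard normal tail, this gives
$$\sum_j\mathrm E\min(\hat\omega_j,1-\hat\omega_j)\ge\frac N2\min\Big\{\frac12\bar\Phi(ca),\ \varpi\bar\Phi(cb)\Big\}\to\infty .$$

The variables $\min(\hat\omega_j,1-\hat\omega_j)$ are independent and lie in $[0,1]$. By Chebyshev's inequality their sum tends to infinity in probability, and so does $v=\sum_j\hat\omega_j(1-\hat\omega_j)$. By Fourier inversion, every atom of the posterior law of $\sum_j\omega_j$ has mass at most
$$\frac1{2\pi}\int_{-\pi}^\pi e^{-v(1-\cos s)}\,ds .$$
This tends to zero in probability, which proves (a).

(b) Fix a large integer $R$ and take $o_j=\lfloor(j\bmod R)L/R\rfloor$. Reveal $U$. At least $\lfloor N/R\rfloor$ copies satisfy $0\le U-o_j\le L/R+1$. Reveal $\omega_j$ and $\chi_{3j}$ for all other copies.

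For the remaining copies, $e'$ in the residual is shifted by at most $L/R+1$. This changes the norm of the residual by
$$O\big(\|e'\|_\infty\sqrt{L/R+1}\big)=O\big(\sqrt{(1/R+1/L)\log N}\big).$$
The supports remain disjoint. For large $R$, the proof of (a) therefore applies, uniformly in $U$. ∎

#### Guards and staircases

*Guards.* Suppose that $f^0,f^1\ge0$ and $e$ with $|e|\le r$ are given on an interval, which we call the core. We complete them to a pattern as follows.

On each side of the core, attach a segment of length $B$ on which $e$ goes linearly to zero. There set
$$f^0=-d-2r/B,\qquad f^1=f^0-2e'.$$
Then attach on each side a segment of length $B$ on which all three functions vanish.

The residual is zero outside the core. Since both levels on the guards are at most $-d$, each of $f^0$ and $f^1$ gains four changes of size at least $d$.

*Staircases.* Let the core consist of segments of lengths $\ell_0,\dots,\ell_k$, and let $f^1=id$ on the $i$-th one. Let $s_0$ and $s_k$ be the ends of the core. For $0<i<k$, let $s_i$ be an integer in the interior of the $i$-th segment. This defines links with arms $u_i,v_i$ and effective lengths $m_i'$, as in Section A.2.

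On the $i$-th link let $f^0$ be the average of $f^1$, namely $d\,(i-1+v_i/(u_i+v_i))$. Then $f^0$ has one change fewer than $f^1$. Its jumps are at least $d$ if $v_i/u_i$ is non-decreasing in $i$.

Let $e=-r$ at every $s_i$, let $e=-r+\min(2r,dm_i'/2)$ at the centre of the $i$-th link, and interpolate linearly. On this link the integral of $f^1-f^0$ is a tent of depth $dm_i'$. The integral of $g$ is therefore a tent of depth $(dm_i'-4r)_+$. After adding guards,
$$\|g\|_2^2=\sum_{i=1}^k\Big(d\sqrt{m_i'}-\frac{4r}{\sqrt{m_i'}}\Big)_+^2.\tag{A.11}$$
The number of changes of $f_\omega$ determines $\sum_j\omega_j$.

In the following proofs it suffices to argue along subsequences.

#### Proof of Theorem 4.2(b)

Write $\Psi=\Psi(m,Q)$, and let $\sqrt m\,d\le(1-2\eta)\Psi$ with $\eta>0$. Put $B=\lceil Km\rceil$ for a large constant $K$. Let $n$ be the smallest even integer with $H(n,B)\ge m$. Then $n\ge m$ and $n/m\to K/(K-1)$. For large $K$ we therefore have $dn\le(1-\eta)\sqrt m\,\Psi$ eventually.

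*Case 1: the first term of $\Psi$ is the larger one.* Then $4r/\sqrt m\le\lambda(m)$. Take $L=2B+n$, $f^0=0$ and $f^1=d\,1_{[B,B+n)}$. With $r'=\min(r,dn/4)$, let $e$ interpolate the values $0,r',-r',0$ at the points $0,B,B+n,L$. For large $K$,
$$\|g\|_2\le\frac{(dn-4r)_+}{\sqrt n}+\frac{3r}{\sqrt B}\le\Big(1-\frac\eta2\Big)\big(\lambda(m)+\sqrt{2\log Q}\big).$$

Take $N=\lfloor T/(3L)\rfloor$ and $\varpi=\min(1/2,Q/(4N))$. Then $N\asymp T/m$ and $N\varpi\asymp Q$, so Lemma A.5 applies.

The signal has $2\sum_j\omega_j$ changes, each with effective spacing at least $m$. By Chebyshev's inequality it belongs to $\mathcal C(m,Q,d)$ with prior probability tending to one. Hence counting is impossible.

*Case 2: the second term is the larger one.* Take the staircase with lengths $(B,n,B)$, with $s_1$ at the centre of the middle segment, and with guards of length $B$. Both links have $m_i'\le n/2$. By (A.11),
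$$\|g\|_2\le\frac{(dn-8r)_+}{\sqrt n}\le(1-\eta)\,2\sqrt{2\log Q}.$$
Take $N=\min(\lfloor T/(3L)\rfloor,\lfloor Q/6\rfloor)\asymp Q$ and $\varpi=1/2$. Every $f_\omega$ belongs to the class, and Lemma A.5 applies.

*Stationarity.* In both cases $L\|e'\|_\infty^2=O(\Psi^2)$. This is $O(\log N)$ in Case 1, and also in Case 2 if $r^2=O(m\log Q)$. Lemma A.5(b) then gives the statement in Remark 4.3. ∎

#### Proof of Theorem 4.3(b)

Let $y=4r/\sqrt\Delta$, $A=\sqrt{8\log(T/\Delta)}$ and $x=\sqrt\Delta\,d\le(1-\eta)\Gamma(y,A)$. For a fixed sequence $0=\theta_0<\dots<\theta_k=1$, take the staircase with $\ell_i=B=\Delta$ and $v_i=\lfloor\theta_i\Delta\rfloor$.

The $v_i$ are non-decreasing and $u_i=\Delta-v_{i-1}$, where $v_0=0$. So $u_i+v_i\ge\Delta$, and $v_i/u_i$ is non-decreasing. Hence every $f_\omega$ belongs to $\mathcal D(\Delta,d)$. Moreover, $m_i'/\Delta\to H_i$.

Take $N=\lfloor T/(3L)\rfloor\asymp T/\Delta$ and $\varpi=1/2$. By Lemma A.5, it remains to choose $\theta$ with $\limsup\|g\|_2/A<1$. We may assume that $y/A\to\rho\in[0,\infty]$.

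If $\rho=\infty$, then $\Gamma(y,A)/(4y)\to1$ by part (c). Take $\theta_i=i/k$ with $(1-\eta)(1+1/k)<1$. Since $H_i\le(1+1/k)/4$, (A.11) shows that $g=0$ eventually.

Now let $\rho<\infty$. The function $\Gamma$ is homogeneous of degree one and non-decreasing in both arguments. Thus $\Gamma(y,1)\le\Gamma(cy,1)\le c\,\Gamma(y,1)$ for $c\ge1$, and $\Gamma(\cdot,1)$ is continuous on $(0,\infty)$. It is continuous at 0 by part (c).

We may therefore assume that $x/A\to x_0<\Gamma(\rho,1)$. Then $D(x_0,\rho)<1$, so some fixed $\theta$ makes the sum in (4.2) at $(x_0,\rho)$ smaller than 1. By (A.11), $\|g\|_2^2/A^2$ converges to this sum.

If $r^2=O(\Delta\log(T/\Delta))$, then $L\|e'\|_\infty^2=O(\log N)$, and Lemma A.5(b) gives stationary noise. ∎

#### Proof of the lower bound in Theorem 4.4(b)

Let $n=\lfloor2(1-\eta)w_T\rfloor+1$ and $B=\lceil2m\rceil$. The assumptions imply $n/(2w_T)\to1-\eta$ and $n=o(m)$.

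On the core $[0,2B+n]$, let $f^1$ jump from 0 to $d$ at $B$, and let $f^0$ do so at $B+n$. With $r'=\min(r,dn/4)$, let $e=r'$ up to $B$, let $e=-r'$ from $B+n$ on, and interpolate linearly. Add guards of length $B$. By (3.3) with $z=\sqrt{2\log Q}$, eventually
$$\|g\|_2=\frac{(dn-4r)_+}{\sqrt n}\le2\sqrt{2\log Q}\,\sqrt{\frac n{2w_T}} .$$

Take $N=\min(\lfloor T/(3L)\rfloor,\lfloor Q/5\rfloor)\asymp Q$ and $\varpi=1/2$. Every $f_\omega$ belongs to $\mathcal C(m,Q,d)$ and has $5N$ changes. An estimator that locates all of them within $(1-\eta)w_T<n/2$ determines $\omega$, and hence $\sum_j\omega_j$. By Lemma A.5(a), the probability of this tends to zero. ∎
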